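\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\I}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ud}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of sample-optimal quantum score matching\\ at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum score matching learns a Hamiltonian from copies of its Gibbs state without computing a partition function. Dong and Leng proved that at high temperature it recovers $m$ coefficients to accuracy $\varepsilon$ from $\mathcal O(\beta^{-2}\varepsilon^{-2}\log(2m/\delta))$ copies, which is optimal. We give a short, self-contained proof of this theorem for the same objective, update rule and number of iterations. The temperature threshold and the prefactor are explicit and polynomial in the locality and the interaction degree. We write each parameter derivative of the score as one averaged commutator of two time-evolved Pauli strings, and replace both strings by strictly local iterates of the Heisenberg equations. This single approximation yields both the convergence of gradient descent and the simultaneous measurement of all gradient coordinates. The proof needs no Hessian, three-observable Lieb--Robinson bound, or cluster expansion.
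\end{abstract}

\tableofcontents

\section{Introduction}

Score matching fits an unnormalized model by comparing logarithmic derivatives, in which the normalization constant cancels~\cite{Hyv05}. Dong and Leng~\cite{DL26} carried this principle over to density operators, with commutators as derivatives and the symmetric logarithmic derivative as the score. Their main theorem says that gradient descent on the resulting objective learns a high-temperature Gibbs state from an optimal number of copies. For a system of fixed size, convergence is easy to explain: to leading order in the inverse temperature, each coordinate of the gradient is a known multiple of the error in that coordinate. How much work is needed to make this explanation uniform in the number of qubits?

The obstacle is that a quantum score spreads over the whole system. One must sum infinitely many small long-range corrections as the system grows, and one must estimate $m$ noncommuting observables at a cost logarithmic in $m$. The proof in~\cite[Appendix~C]{DL26} does this through a uniform bound on the Hessian of the objective and through commutator estimates for the gradient observables. Both lead to nested commutators of three time-evolved operators, and from there to tree-shaped decay bounds and their convolutions.

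Other analyses of Gibbs-state learning concern different estimators. Haah, Kothari and Tang~\cite{HKT24} first obtained the optimal high-temperature rate and the matching lower bound. Their upper bound rests on a cluster expansion, and the structure-learning result of~\cite{LTW26} builds on their estimates. At arbitrary temperature, optimal bounds are known for spin chains~\cite{KG26}, and bounds with polylogarithmic overhead in the accuracy are known for lattices~\cite{CAN25,Ber26,Yan26}. Shukla, Jayakumar and Lokhov~\cite{SJL26} independently proposed score matching with a one-sided score and studied it mainly numerically. We know of no proof of the Dong--Leng theorem other than the original one.

In this paper, we prove that theorem using only first derivatives of the score and commutators of two evolved operators. Beyond matrix calculus, the only results we quote are Hoeffding's inequality and one classical integral.

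\subsection{Summary of the result and its proof}

\begin{theorem}[High-temperature learning, informal]\label{thm:informal}
Let $H^*=\sum_{j=1}^m\theta_j^*P_j$ with $|\theta_j^*|\le1$, where each Pauli string $P_j$ acts on at most $k$ qubits and overlaps at most $D$ others. Put $b=D+2k+1$ and let $0<\beta\le1/(16b^6)$. With probability at least $1-\delta$, quantum score matching with the single-qubit frame finds every coefficient to within $\varepsilon$, using
\[
\mathcal O\!\left(\frac{b^7}{\beta^2\varepsilon^2}\log\frac{2m}{\delta}\right)
\]
copies of the Gibbs state of $H^*$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. It is \cite[Theorems~3 and~11]{DL26} with explicit constants. Four observations shorten the proof.

\begin{enumerate}[leftmargin=*]
\item \emph{The score is an averaged difference quotient in time.} Its parameter derivative is therefore a single averaged commutator (Lemma~\ref{lem:time}).
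\item \emph{Only evolved Pauli strings need to be localized.} A short induction does this (Lemma~\ref{lem:picard}), and the other operators are localized by substitution. This replaces the interaction-chain expansion, the three-observable bound, the tree convolutions and the Haar averaging of~\cite{DL26}.
\item \emph{The update only has to contract towards the target.} To see that it does, we expand the score difference inside the gradient and never differentiate the gradient itself (Theorem~\ref{thm:linear}). The second derivatives of the score and the Hessian disappear.
\item \emph{The score already controls the thermal state.} All we need about that state is that nonidentity Pauli strings have small expectation. This takes one integration by parts (Lemma~\ref{lem:bias}) in place of an interpolation between Gibbs states.
\end{enumerate}
In addition, our gradient estimator uses plain sample means, with no importance sampling or median of means.

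\paragraph{Relation to earlier work.}
The objective, the integration-by-parts identity, the random-time kernel, the preconditioned update and the geometric tolerance schedule are from~\cite{DL26}. So is the idea of splitting the gradient observables into shells and measuring each shell by color classes. We reprove everything we use. Real-time averages of this kind also underlie quantum belief propagation~\cite{Has07}, and comparison with a diagonal map in $\ell^\infty$ is the strategy of~\cite{HKT24}. Lemma~\ref{lem:picard} is a form of the Lieb--Robinson bound~\cite{LR72}. Estimates of its type are well known~\cite{BHV06,HHKL18}, and our proof recasts the usual norm-preserving argument~\cite{NOS06} as a Picard iteration. The allocation of copies to shells follows multilevel Monte Carlo~\cite{Gil08}.

\section{Quantum score matching}

\subsection{The model and the symmetric score}

Let $P_1,\dots,P_m$ be known, distinct, nonidentity Pauli strings on $n$ qubits. Each has weight at most $k$, and its support meets the supports of at most $D$ others. For a known $\beta>0$, set
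\[
H(\theta)=\sum_{j=1}^m\theta_jP_j,\qquad
\rho(\theta)=\frac{e^{-\beta H(\theta)}}{\Tr e^{-\beta H(\theta)}},\qquad
\Theta=[-1,1]^m .
\]
The learner receives copies of $\sigma=\rho(\theta^*)$ for an unknown $\theta^*\in\Theta$. We use the frame $\{A_a\}_{a\in\cA}=\{X_x,Z_x\}_{x=1}^n$ and the derivations $\partial_aY=-\I[A_a,Y]$. The spectral norm is $\|\cdot\|$. The symmetric bilinear form
\[
\langle X,Y\rangle:=\tfrac12\Tr(\sigma\{X,Y\})
\]
satisfies $|\langle X,Y\rangle|\le\|X\|\,\|Y\|$.

\begin{definition}[Score and objective~\cite{DL26}]
The \emph{score} $S_a=S_a(\theta)$ is the unique solution of $\partial_a\rho(\theta)=\frac12\{\rho(\theta),S_a\}$, and its \emph{responses} are $T_{a,j}=\partial_{\theta_j}S_a$. With $S_a^*=S_a(\theta^*)$, the objective and its gradient are
\[
J_Q(\theta)=\frac12\sum_{a\in\cA}\langle S_a-S_a^*,\,S_a-S_a^*\rangle,\qquad g(\theta)=\nabla J_Q(\theta).
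\]
\end{definition}

Cyclicity of the trace gives, for every matrix $Y$, the integration-by-parts identity
\begin{equation}\label{eq:parts}
\langle S_a^*,Y\rangle=\Tr(Y\,\partial_a\sigma)=-\Tr(\sigma\,\partial_aY).
\end{equation}
Taking $Y=T_{a,j}$ turns each gradient coordinate into the expectation of a known observable:
\begin{equation}\label{eq:gradient}
g_j=\sum_a\langle T_{a,j},\,S_a-S_a^*\rangle=\Tr(\sigma\cG_j),\qquad
\cG_j:=\sum_a\Bigl(\tfrac12\{S_a,T_{a,j}\}+\partial_aT_{a,j}\Bigr).
\end{equation}
We use the first expression to prove convergence and the second to measure the gradient.

It is convenient to place the Hamiltonian terms and the frame elements in one graph.

\begin{definition}[Overlap graph]
For $v\in[m]\sqcup\cA$, let $O_v$ be the corresponding string $P_j$ or $A_a$. Write $v\sim w$ if the supports of $O_v$ and $O_w$ meet, so that in particular $v\sim v$. Let $d$ be the graph distance and $B_r(v)=\{w:d(v,w)\le r\}$. An operator \emph{lives in} $B_r(v)$ if it acts trivially outside the union of the supports of the $O_w$ with $w\in B_r(v)$.
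\end{definition}

The terms containing a given qubit overlap one another, so there are at most $D+1$ of them. Hence every vertex has at most
\[
b:=D+2k+1\ge3
\]
neighbors, itself included, and $|B_r(v)|\le b^r$. Operators living in $B_r(v)$ and $B_r(w)$ have disjoint supports whenever $d(v,w)>2r+1$. These are the only geometric facts we need.

\subsection{Scores and responses as averaged commutators}

Fix $\theta$, and write $H=H(\theta)$ and $O(t)=e^{\I tH}Oe^{-\I tH}$. Let $t\in\mathbb R$ be random with the even density $2t/(\beta^2\sinh(\pi t/\beta))$. Given $t$, let $s$ be uniform between $0$ and $t$. Expanding $1/\sinh x=2\sum_{l=1,3,5,\dots}e^{-lx}$ gives, for integers $r\ge0$,
\begin{equation}\label{eq:moments}
\EE|t|^r=(r+1)!\Bigl(\frac\beta\pi\Bigr)^r\,\frac8{\pi^2}\sum_{l=1,3,5,\dots}l^{-r-2}
\le(r+1)!\Bigl(\frac\beta\pi\Bigr)^r\le r!\,\beta^r .
\end{equation}
The case $r=0$ confirms that the density has total mass one.

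\begin{lemma}[Commutator formulas]\label{lem:time}
For every $\beta>0$,
\begin{equation}\label{eq:commutators}
S_a=\I\beta\sum_{j\sim a}\theta_j\,\EE\bigl([A_a(s),P_j(s)]\bigr),\qquad
T_{a,j}=\I\beta\,\EE\bigl([A_a(t),P_j(s)]\bigr).
\end{equation}
In particular, $\|S_a\|\le2b\beta$ for $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $H$, with energies $E_\mu$ and Gibbs weights $p_\mu$, and put $\nu=E_\mu-E_{\mu'}$. The equation defining the score says that
\[
(S_a)_{\mu\mu'}=2\I\,\frac{p_\mu-p_{\mu'}}{p_\mu+p_{\mu'}}\,(A_a)_{\mu\mu'}=-2\I\tanh(\beta\nu/2)\,(A_a)_{\mu\mu'}.
\]
The integral $\int_0^\infty\frac{\sin\omega x}{\sinh\pi x}\ud x=\frac12\tanh\frac\omega2$ \cite[3.981.1]{GR} and the symmetry of the density give $\beta\,\EE\frac{e^{\I\nu t}-1}{t}=2\I\tanh(\beta\nu/2)$. Therefore
\begin{equation}\label{eq:quotient}
S_a=-\beta\,\EE\,\frac{A_a(t)-A_a}{t}.
\end{equation}
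The Heisenberg equation and Duhamel's formula $\partial_{\theta_j}e^{\I tH}=\I\bigl(\int_0^tP_j(s)\ud s\bigr)e^{\I tH}$ give, respectively,
\[
A_a(t)-A_a=-\I\sum_{j\sim a}\theta_j\int_0^t[A_a(s),P_j(s)]\ud s,\qquad
\partial_{\theta_j}A_a(t)=-\I\int_0^t[A_a(t),P_j(s)]\ud s .
\]
Substitute these into \eqref{eq:quotient} and its derivative. We may differentiate under the expectation because $\|\partial_{\theta_j}A_a(t)\|\le2|t|$ for all $\theta\in\mathbb R^m$.
\end{proof}

\begin{lemma}[Thermal bias]\label{lem:bias}
Every nonidentity Pauli string $W$ satisfies $|\Tr(\sigma W)|\le b\beta$.
\end{lemma}

\begin{proof}
Some $A_a$ anticommutes with $W$, and then $W=\partial_a(\I A_aW/2)$. By \eqref{eq:parts} and Lemma~\ref{lem:time}, $|\Tr(\sigma W)|\le\|S_a^*\|/2\le b\beta$.
\end{proof}

\section{Hamiltonian learning at high temperature}\label{sec:high}

In this section and in Appendix~\ref{app:proofs}, which contains its proofs, we assume
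\begin{equation}\label{eq:threshold}
0<\beta\le\beta_0:=\frac1{16\,b^6}.
\end{equation}
Put $Q_{a,j}=\partial_aP_j$. This Hermitian operator equals $-2\I A_aP_j$ if $A_a$ and $P_j$ anticommute, and is zero otherwise. The preconditioner of~\cite{DL26} is the diagonal matrix $\Gamma$ with entries
\[
\Gamma_{j,j}=4\,\#\{a:A_aP_j=-P_jA_a\}\ge4,\qquad\text{so that}\qquad\sum_aQ_{a,j}^2=\Gamma_{j,j}I .
\]

\subsection{Quasi-locality by substitution}

If we ignore the time evolution in \eqref{eq:commutators}, the response $T_{a,j}$ becomes $-\beta Q_{a,j}$. Replacing the evolved strings by local approximations of growing radius produces corrections that decay geometrically. The following proposition, proved in Appendix~\ref{app:local}, records the two consequences we need.

\begin{proposition}[Quasi-locality]\label{prop:local}
Let $\theta\in\Theta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The remainders $R_{a,j}:=T_{a,j}+\beta Q_{a,j}$ satisfy
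\[
\max_j\sum_a\|R_{a,j}\|\le12b^4\beta^2,\qquad\max_a\sum_j\|R_{a,j}\|\le12b^4\beta^2 .
\]
\item There are Hermitian operators $G_{j,r}$, determined by $\theta$ and living in $B_{3r+2}(j)$, such that
\[
\cG_j=\sum_{r\ge0}G_{j,r},\qquad\|G_{j,r}\|\le M_r:=16\,b\beta\,(8b^3)^{-r}.
\]
\end{enumerate}
\end{proposition}

\subsection{The gradient is nearly linear in the error}

Part~(a) lets us replace both arguments of $\langle T_{a,j},S_a-S_a^*\rangle$ by their leading terms. What remains is a Gram matrix of Pauli strings, which is nearly diagonal by Lemma~\ref{lem:bias}.

\begin{theorem}[Linearization]\label{thm:linear}
For all $\theta,\theta^*\in\Theta$,
\[
\|g(\theta)-\beta^2\Gamma(\theta-\theta^*)\|_\infty\le64\,b^5\beta^3\,\|\theta-\theta^*\|_\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Since $\Gamma_{j,j}\ge4$ and $16b^5\beta\le1/2$, the theorem implies
\begin{equation}\label{eq:contract}
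\|\theta-\beta^{-2}\Gamma^{-1}g(\theta)-\theta^*\|_\infty\le\tfrac12\|\theta-\theta^*\|_\infty .
\end{equation}
Thus $\theta^*$ is the only zero of $g$ in $\Theta$. A global minimizer has $J_Q=0$ and hence $g=0$, so we also recover the identifiability statement of \cite[Theorem~9]{DL26} for the symmetric score.

\subsection{Gradient estimation from shared copies}

By part~(b), the $m$ observables in shell $r$ can be measured in $b^{6r+5}$ groups. The squared norms $M_r^2$ decay fast enough to pay for this growth.

\begin{theorem}[Gradient estimation]\label{thm:estimate}
Let $\theta\in\Theta$, $\tau>0$ and $0<\delta<1$. Single-copy measurements on disjoint neighborhoods produce an estimate $\widehat g$ with $\PP(\|\widehat g-g(\theta)\|_\infty\le\tau)\ge1-\delta$ from at most
\[
2^{13}\,b^7\,\frac{\beta^2}{\tau^2}\log\frac{2m}\delta
\]
copies of $\sigma$.
\end{theorem}

This gives the copy bound of \cite[Theorem~10]{DL26}. Appendix~\ref{app:estimate} describes and analyzes the estimator.

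\subsection{Learning dynamics and copy complexity}

Let $\Pi_\Theta$ clip each coordinate to $[-1,1]$. The iteration of~\cite{DL26} is
\begin{equation}\label{eq:update}
\theta^{(0)}=0,\qquad
\theta^{(\ell+1)}=\Pi_\Theta\bigl(\theta^{(\ell)}-\beta^{-2}\Gamma^{-1}\widehat g^{(\ell)}\bigr).
\end{equation}

\begin{theorem}[High-temperature learning]\label{thm:main}
Let $0<\beta\le1/(16b^6)$, $0<\varepsilon,\delta<1$ and $T=\lceil\log(1/\varepsilon)/\log(4/3)\rceil$. For $0\le\ell<T$, let $\widehat g^{(\ell)}$ be the estimate of $\nabla J_Q(\theta^{(\ell)})$ given by Theorem~\ref{thm:estimate} on fresh copies, with tolerance and failure probability
\[
\tau^{(\ell)}=\beta^2(3/4)^\ell,\qquad\delta^{(\ell)}=3^{\ell-T}\delta .
\]
Then, for every $\theta^*\in\Theta$, the iteration \eqref{eq:update} satisfies
\[
\PP\bigl(\|\theta^{(T)}-\theta^*\|_\infty\le\varepsilon\bigr)\ge1-\delta,
\]
and the total number of copies of $\sigma$ is
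\[
N_{\rm copy}\le\frac{2^{17}\,b^7}{\beta^2\varepsilon^2}\log\frac{2m}\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Our tolerances and failure probabilities are no larger than those prescribed in~\cite{DL26}, so the estimates also meet the schedules of that paper. For fixed $k$ and $D$ the rate is optimal~\cite{HKT24,DL26}; Appendix~\ref{app:lower} recalls why.

\section{Discussion}

The analysis rests on one competition. Enlarging the radius of approximation by one gains a factor $2b\beta$ in accuracy, and it costs a fixed power of $b$ in the number of summands and measurement groups. This is why an inverse-polynomial threshold suffices on any bounded-degree graph. We have not optimized the exponents.

As in the original theorem, the resource we bound is the number of copies, and no claim is made about the gate cost of the neighborhood measurements. We bypass the Hessian estimate of~\cite{DL26} and do not reprove it. Their circuit construction, their results for nonsymmetric scores and their low-temperature lower bound are separate from the main theorem and are not treated here.

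\newpage
\appendix
\begin{center}{\bf\Large Appendices}\end{center}

\section{Proofs for the high-temperature regime}\label{app:proofs}

\subsection{Local approximation: proof of Proposition~\ref{prop:local}}\label{app:local}

\begin{lemma}[Local Heisenberg iterates]\label{lem:picard}
Let $\theta\in\Theta$ and put $O_v^{(-1)}(t)=0$. For every vertex $v$ and every $r\ge0$ there is a Hermitian operator $O_v^{(r)}(t)$ of norm one, continuous in $t$ and living in $B_r(v)$, such that $O_v^{(0)}(t)=O_v$ and
\begin{equation}\label{eq:picard}
\|O_v(t)-O_v^{(r)}(t)\|\le\frac{(2b|t|)^{r+1}}{(r+1)!}\qquad(r\ge-1,\ t\in\mathbb R).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $r$, for all vertices at once. For $r=-1$ both sides of \eqref{eq:picard} equal one. For $r\ge0$, fix $v$ and set
\[
K(t)=\sum_{j\sim v}\theta_jP_j(t),\qquad\widetilde K(t)=\sum_{j\sim v}\theta_jP_j^{(r-1)}(t).
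\]
Let $U$ solve $U'=\I\widetilde KU$ with $U(0)=I$, and define $O_v^{(r)}(t)=U(t)O_vU(t)^\dagger$. Since $\widetilde K$ is Hermitian and lives in $B_r(v)$, the operator $U$ is unitary and lives there too. For $r=0$ we have $U=I$. It remains to bound the error.

Terms that do not overlap $O_v$ commute with it, so $O_v'(t)=\I[K(t),O_v(t)]$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\bigl(U^\dagger O_v(t)U\bigr)=\I\,U^\dagger[K-\widetilde K,\,O_v(t)]\,U .
\]
By the induction hypothesis, the right side has norm at most $2b\,(2b|t|)^r/r!$. Integrating from $0$ to $t$ bounds $\|U^\dagger O_v(t)U-O_v\|=\|O_v(t)-O_v^{(r)}(t)\|$ as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $\gamma=2b\beta$, so that $b^2\gamma\le1/(8b^3)$ by \eqref{eq:threshold}. For $r\ge-1$, define Hermitian operators $S_a^{(r)}$ and $T_{a,j}^{(r)}$ by replacing every evolved string in \eqref{eq:commutators} by its $r$th iterate. They vanish for $r=-1$, and
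\[
T_{a,j}^{(0)}=-\beta Q_{a,j},\qquad\|S_a^{(r)}\|\le\gamma,\qquad\|T_{a,j}^{(r)}\|\le2\beta .
\]
Since $|s|\le|t|$, the replacement changes each commutator by at most four times the right side of \eqref{eq:picard}. By \eqref{eq:moments}, the expected change is at most $4\gamma^{r+1}$. Thus
\[
\|T_{a,j}-T_{a,j}^{(r)}\|\le4\beta\gamma^{r+1},\qquad\|S_a-S_a^{(r)}\|\le4b\beta\gamma^{r+1}=2\gamma^{r+2}.
\]
In particular, the approximations converge. As $\gamma\le1/4$, the triangle inequality gives
\begin{equation}\label{eq:increments}
\|T_{a,j}^{(r)}-T_{a,j}^{(r-1)}\|\le5\beta\gamma^r,\qquad\|S_a^{(r)}-S_a^{(r-1)}\|\le\gamma^r\qquad(r\ge0).
\end{equation}
Operators with disjoint supports commute, so
\begin{equation}\label{eq:range}
T_{a,j}^{(r)}=T_{a,j}^{(r-1)}=0\qquad\text{unless}\qquad d(a,j)\le2r+1 .
\end{equation}
When either $a$ or $j$ is fixed, this leaves at most $b^{2r+1}$ values of the other index.

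(a) We have $R_{a,j}=\sum_{r\ge1}(T_{a,j}^{(r)}-T_{a,j}^{(r-1)})$. By \eqref{eq:increments} and \eqref{eq:range}, each sum in the statement is at most
\[
\sum_{r\ge1}b^{2r+1}\cdot5\beta\gamma^r=\frac{5\beta b^3\gamma}{1-b^2\gamma}\le6\beta b^3\gamma=12b^4\beta^2 .
\]

(b) Define $\cG_j^{(r)}$ by substituting $S_a^{(r)}$ and $T_{a,j}^{(r)}$ into the formula for $\cG_j$ in \eqref{eq:gradient}, and put $G_{j,r}=\cG_j^{(r)}-\cG_j^{(r-1)}$. These Hermitian operators sum to $\cG_j$. By \eqref{eq:range}, only labels $a\in B_{2r+1}(j)$ contribute to $G_{j,r}$. The contribution of $a$ is built from operators living in $B_{r+1}(a)$ or $B_r(j)$, so it lives in $B_{3r+2}(j)$. Its norm is at most
\[
\|S_a^{(r)}-S_a^{(r-1)}\|\,\|T_{a,j}^{(r)}\|+\bigl(\|S_a^{(r-1)}\|+2\bigr)\|T_{a,j}^{(r)}-T_{a,j}^{(r-1)}\|
\le\bigl(2+5(\gamma+2)\bigr)\beta\gamma^r\le16\beta\gamma^r .
\]
Summing over $a$ gives $\|G_{j,r}\|\le16b\beta(b^2\gamma)^r\le M_r$.
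\end{proof}

\subsection{Linearization: proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
Put $u=\theta-\theta^*$ and $\eta=12b^4\beta^2\le b\beta$. The sums $\sum_a\|Q_{a,j}\|$ and $\sum_j\|Q_{a,j}\|$ are at most $2b$. Integrating the responses along the segment from $\theta^*$ to $\theta$, which lies in $\Theta$, gives
\[
S_a-S_a^*=-\beta\sum_iu_iQ_{a,i}+F_a,\qquad
F_a:=\int_0^1\sum_iu_iR_{a,i}(\theta^*+\lambda u)\ud\lambda .
\]
By Proposition~\ref{prop:local}(a), $\|F_a\|\le\eta\|u\|_\infty$, and hence $\|S_a-S_a^*\|\le3b\beta\|u\|_\infty$. Inserting this expansion and $T_{a,j}=-\beta Q_{a,j}+R_{a,j}$ into \eqref{eq:gradient}, we obtain
\begin{equation}\label{eq:three}
g_j=\beta^2\sum_{a,i}u_i\langle Q_{a,j},Q_{a,i}\rangle
-\beta\sum_a\langle Q_{a,j},F_a\rangle
+\sum_a\langle R_{a,j},\,S_a-S_a^*\rangle .
\end{equation}
The last two terms have total absolute value at most $(2b\beta\eta+3b\beta\eta)\|u\|_\infty=60b^5\beta^3\|u\|_\infty$.

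In the first term, the summands with $i=j$ add up to exactly $\beta^2\Gamma_{j,j}u_j$. A summand with $i\ne j$ vanishes unless $A_a$ anticommutes with both $P_j$ and $P_i$. This requires $j\sim a\sim i$, which leaves at most $b^2$ pairs $(a,i)$. For such a pair,
\[
Q_{a,j}Q_{a,i}=-4A_aP_jA_aP_i=4P_jP_i ,
\]
and $P_jP_i$ is a nonidentity Pauli string up to a phase. Lemma~\ref{lem:bias} gives
\[
|\langle Q_{a,j},Q_{a,i}\rangle|=4\,|\operatorname{Re}\Tr(\sigma P_jP_i)|\le4b\beta .
\]
These summands therefore contribute at most $4b^3\beta^3\|u\|_\infty$ to \eqref{eq:three}. Altogether, $|g_j-\beta^2\Gamma_{j,j}u_j|\le64b^5\beta^3\|u\|_\infty$.
\end{proof}

\subsection{The gradient estimator: proof of Theorem~\ref{thm:estimate}}\label{app:estimate}

We use Hoeffding's inequality~\cite{Hoe63}: the mean of $N$ independent random variables with values in $[-M,M]$ differs from its expectation by more than $\tau$ with probability at most $2e^{-N\tau^2/(2M^2)}$.

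\begin{proof}
For $r\ge0$, put $\tau_r=2^{-r-1}\tau$ and $\delta_r=2^{-r-1}\delta/m$. We estimate the $m$ numbers $\Tr(\sigma G_{j,r})$ as follows.
\begin{itemize}[leftmargin=*]
\item If $M_r\le\tau_r$, estimate all of them by zero. This uses no copies, has error at most $\tau_r$, and covers all but finitely many $r$.
\item Otherwise, color $[m]$ so that distinct labels at distance at most $6r+5$ receive different colors. A greedy coloring needs at most $b^{6r+5}$ colors. Observables $G_{j,r}$ of one color have disjoint supports, so they can be measured on the same copy. For each color, do this on
\[
N_r=\bigl\lceil2(M_r/\tau_r)^2\log(2/\delta_r)\bigr\rceil
\]
copies and take sample means. By Hoeffding's inequality, each mean has error at most $\tau_r$ except with probability $\delta_r$.
\end{itemize}
Let $\widehat g_j$ be the sum over $r$ of these estimates. We have $\sum_r\tau_r=\tau$ and $m\sum_r\delta_r=\delta$, so a union bound gives the stated accuracy.

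To count copies, put $L=\log(2m/\delta)\ge\log2$. Then $1\le\log(2/\delta_r)\le(r+2)L\le2^{r+1}L$. A shell is measured only if $M_r>\tau_r$, in which case $N_r\le3(M_r/\tau_r)^2\,2^{r+1}L$. The total is at most
\[
\sum_{r\ge0}b^{6r+5}\cdot3\cdot\frac{256\,b^2\beta^2}{(64b^6)^r}\cdot\frac{4^{r+1}}{\tau^2}\cdot2^{r+1}L
=6144\,b^7\,\frac{\beta^2L}{\tau^2}\sum_{r\ge0}8^{-r}
\le2^{13}\,b^7\,\frac{\beta^2L}{\tau^2}.\qedhere
\]
\end{proof}

\subsection{End-to-end guarantee: proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Each round uses fresh copies, so Theorem~\ref{thm:estimate} applies conditionally on the earlier rounds. Since $\sum_{\ell<T}\delta^{(\ell)}\le\delta$, all estimates meet their tolerances with probability at least $1-\delta$. Work on this event, and put $e_\ell=\|\theta^{(\ell)}-\theta^*\|_\infty$. Clipping cannot increase the distance to $\theta^*\in\Theta$, so \eqref{eq:contract} gives
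\[
e_{\ell+1}\le\frac12e_\ell+\frac{\tau^{(\ell)}}{4\beta^2}=\frac12e_\ell+\frac14\Bigl(\frac34\Bigr)^\ell .
\]
As $e_0\le1$, induction yields $e_\ell\le(3/4)^\ell$, and therefore $e_T\le\varepsilon$.

For the cost, write $h=T-1-\ell$ and $L=\log(2m/\delta)$. The definition of $T$ gives $(3/4)^{T-1}>\varepsilon$. Hence $\tau^{(\ell)}\ge\beta^2\varepsilon(4/3)^h$, while $\log(2m/\delta^{(\ell)})=L+(h+1)\log3\le(2h+3)L$. By Theorem~\ref{thm:estimate},
\[
N_{\rm copy}\le\frac{2^{13}b^7L}{\beta^2\varepsilon^2}\sum_{h\ge0}(2h+3)\Bigl(\frac9{16}\Bigr)^h
=\frac{624}{49}\cdot\frac{2^{13}b^7L}{\beta^2\varepsilon^2}
\le\frac{2^{17}b^7L}{\beta^2\varepsilon^2}.\qedhere
\]
\end{proof}

\section{Optimality of the rate}\label{app:lower}

The following bound is not needed for Theorem~\ref{thm:main}, and it is known up to constants~\cite{HKT24,DL26}. We include the standard two-point argument for completeness.

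\begin{proposition}
Let $P_j=Z_j$ for $1\le j\le m$, with $m\ge2$, and let $\beta>0$, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$. Suppose that an estimator uses $N$ copies and, for every $\theta^*\in\Theta$, has $\ell^\infty$ error at most $\varepsilon$ with probability at least $1-\delta$. Then
\[
N\ge\frac1{4\beta^2\varepsilon^2}\log\frac{3m}{16\delta}
=\Omega\Bigl(\frac1{\beta^2\varepsilon^2}\log\frac{2m}\delta\Bigr).
\]
\end{proposition}

\begin{proof}
Choose the coefficients $\theta_j^*=\pm2\varepsilon$ independently and uniformly. The Gibbs states are diagonal product states, so the data amount to $N$ independent tosses of each of $m$ coins. Let $\mu_\pm$ be the two possible laws of the tosses of one coin. By Cauchy--Schwarz, the least probability of misidentifying its sign is
\[
p=\frac12\sum_x\min\{\mu_+(x),\mu_-(x)\}
\ge\frac14\Bigl(\sum_x\sqrt{\mu_+(x)\mu_-(x)}\Bigr)^2
=\frac1{4\cosh^{2N}(2\beta\varepsilon)}\ge\frac14e^{-4N\beta^2\varepsilon^2}.
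\]
A successful estimate determines every sign. The signs are independent given the data, so $1-\delta\le(1-p)^m$. Thus $mp\le-\log(1-\delta)\le4\delta/3$, which gives the first bound. The second expression follows because $m/\delta\ge8$.
\end{proof}

\end{document}
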